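# Global convergence without Lipschitz condition for constrained monotone equations with relative evaluation errors below 1/√2

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahmed et al. (PLoS One 21, e0344697 (2026)) proved that a projection method converges for every solvable convex constrained system with a continuous monotone mapping, provided the mapping is evaluated exactly. In this paper every value may carry an adversarial relative error of fixed size $\eta$. Their method can then fail for any $\eta>0$. We give a projection method with conical cuts and nonconvex subproblems that converges under their assumptions whenever $\eta<1/\sqrt2$. This constant is exact: in dimension at least two, for a feasible set with nonempty interior, no deterministic method converges on the whole class when $\eta\ge1/\sqrt2$. A second, explicit method drives the residual to zero for every $\eta<1$, at points that need not be feasible, and solves the constrained system if the mapping has only one zero. For Hölder mappings its residual complexity is polynomial and independent of the dimension. For strongly monotone Lipschitz mappings its restarted form converges linearly for every $\eta<1$, whatever the condition number.

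## 1 Introduction

We study the constrained system

$$F(\bar x)=0,\qquad \bar x\in\mathcal B, \tag{1}$$

in which $\mathcal B\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone:

$$(F(x)-F(y))^T(x-y)\ge0\qquad\forall x,y\in\mathbb R^n. \tag{2}$$

Such systems arise, for example, in compressed sensing [1]. Many derivative-free methods for (1) rest on the hyperplane projection of Solodov and Svaiter [2]. Ahmed et al. [3, Theorem 3.6] combined it with a memoryless quasi-Newton direction and showed that the resulting method, MKAS, converges whenever (1) is solvable, with no Lipschitz condition. Hamiss et al. [4] obtained a similar result for spectral directions, and Ibrahim et al. [5] treated pseudomonotone mappings. Yoon et al. [6] gave residual bounds for related extragradient methods under Hölder continuity.

The convergence results just mentioned use exact values of $F$. When the values come from an inner solver or are compressed, a more natural model is that a query at $y$ returns an *answer* $g$ with

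$$\|g-F(y)\|\le\eta\|F(y)\|, \tag{3}$$

where $\eta\in[0,1)$ is known. We assume nothing else about the errors. They may be biased, discontinuous, and dependent on the whole history of the computation.

For gradients of smooth functions, descent methods tolerate any $\eta<1$, because $-g$ still decreases the objective [7]. A general monotone mapping has no objective to decrease. The hybrid projection-proximal method [8] allows a fixed relative error in the proximal equation, but builds its hyperplane from an exact operator value. Antonakopoulos et al. [9] treat relative noise that is random with mean zero. The closest work we know is that of Vasin et al. [10], who study the model (3) for strongly monotone Lipschitz equations. The error levels they allow shrink as the condition number grows. We know of no earlier convergence theorem that covers all problems (1)–(2) for a fixed $\eta>0$.

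The contributions of this paper are the following.

- We extend the convergence guarantee of [3] from $\eta=0$ to all $\eta<1/\sqrt2$, with no further assumption on $F$ or $\mathcal B$ (Theorem 3.5). This needs a different method, since MKAS itself can fail (Remark 2.2).
- We prove that no deterministic method has this guarantee for $\eta\ge1/\sqrt2$, if $n\ge2$ and $\mathcal B$ has nonempty interior (Theorem 4.1).
- We give an explicit method with a dimension-free residual bound for every $\eta<1$ (Theorem 3.8). It solves (1) when $F$ has a single zero, and it does so at a linear rate when $F$ is strongly monotone and Lipschitz (Corollary 3.9). The bound concerns points that may lie outside $\mathcal B$, and for deterministic methods this restriction cannot be removed (Proposition 4.2).

Several ingredients are classical. The first method uses outer approximation [11], and its line search adapts the perceptron argument [12]. The second uses the Grünwald–Letnikov weights of discrete fractional calculus [13]. Its analysis uses a multiplier of the kind introduced by Zames and Falb [14] and Willems and Brockett [15]. Lessard et al. [16] applied such multipliers to strongly convex minimization with relative noise.

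Section 2 derives the methods and Section 3 proves their convergence. Section 4 contains the worst-case examples, and Section 5 concludes.

## 2 Two error-tolerant methods

By (3), $(1-\eta)\|F(y)\|\le\|g\|\le(1+\eta)\|F(y)\|$. In particular, $g=0$ exactly when $F(y)=0$. The *normalized answer* is $q=g/\|g\|$, with $q=0$ if $g=0$.

**Lemma 2.1.** *If $F(y)\ne0$, then $q^TF(y)\ge\sqrt{1-\eta^2}\,\|F(y)\|$.*

**Proof.** Squaring (3) gives $2g^TF(y)\ge\|g\|^2+(1-\eta^2)\|F(y)\|^2\ge2\sqrt{1-\eta^2}\,\|g\|\|F(y)\|$. ∎

**Remark 2.2.** MKAS can fail for every $\eta>0$. Let $\mathcal B=\mathbb R^2$ and $F(x)=\mu Jx$, where $\mu>0$ and $J$ is the rotation by $\pi/2$. The answers $g(x)=\mu(J-\eta I)x$ satisfy (3).

At $x\ne0$, MKAS finds a point $\psi$ with $\|\psi-x\|\le N\|g(x)\|$, where $N$ depends only on its parameters [3, Lemma 3.3]. It then moves to $x-\varsigma g(\psi)$ for some $\varsigma>0$. If $\mu<\eta/(4N)$, then

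$$g(\psi)^Tx\le-\mu\eta\|x\|^2+4\mu^2N\|x\|^2<0.$$

Hence every step increases the distance to the solution $0$.

The difficulty is that a tilted hyperplane may cut off the solution. We therefore discard only a cone around $q$, and we let the line search adjust its direction until such a cone contains the current point.

**Line search at $x$.** Fix $\beta>0$ and $\rho\in(0,1)$. Take any unit vector $p_0$; for instance, $-p_0$ may be the normalized direction of [3]. For $i=0,1,\dots$, put $d_i=-p_i/\|p_i\|$, or any unit vector if $p_i=0$. Let $\tilde q_i$ be the normalized answer at $x+\beta\rho^id_i$. Accept this point if

$$-\tilde q_i^Td_i\ge1/\sqrt2. \tag{4}$$

Otherwise set $p_{i+1}=p_i+\tilde q_i$ and continue.

**Algorithm 1 (conical cuts)**

1. Select $x_0\in\mathcal B$ and tolerances $\xi_k\ge0$ with $\xi_k\to0$. Set $k=0$.
2. Query $F$ at $x_k$. If the answer is $0$, stop.
3. Run the line search at $x_k$. Let $\psi_k$ be the accepted point, $q_k$ its normalized answer, and $\alpha_k=\|x_k-\psi_k\|$. Define
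$$h_k(x)=q_k^T(x-\psi_k)-\eta\|x-\psi_k\|,\qquad K_{k+1}=\{x\in\mathcal B:\ h_i(x)\le0,\ 0\le i\le k\}.$$
4. Find $x_{k+1}\in\mathcal B$ such that
$$\max_{i\le k}h_i(x_{k+1})\le\xi_{k+1},\qquad \|x_{k+1}-x_0\|\le\operatorname{dist}(x_0,K_{k+1})+\xi_{k+1}. \tag{5}$$
5. Increase $k$ by one and go to Step 2.

**Remark 2.3.** Step 4 uses no evaluation of $F$. It is a convex problem for $\eta=0$, and in general nonconvex for $\eta>0$.

If $\xi=\xi_{k+1}>0$, it can be carried out in finitely many operations. List the points $p$ of $x_0+(\xi/\sqrt n)\mathbb Z^n$ by distance from $x_0$, and take the first projection $P_{\mathcal B}(p)$ that satisfies the left inequality of (5). This works because each $h_i$ is 2-Lipschitz and some $p$ lies within $\xi/2$ of a point of $K_{k+1}$ nearest to $x_0$. We do not claim that this search is efficient.

The second method needs no such subproblem. Choose $\theta\in(0,1)$ so that

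$$\Delta:=\cos(\pi\theta/2)-\eta>0, \tag{6}$$

which is possible for every $\eta<1$. Define weights by $(1-t)^\theta=\sum_{j\ge0}w_jt^j$. For any exponent in $(0,1)$, the coefficients of this series satisfy

$$w_0=1,\qquad w_j<0\ \ (j\ge1),\qquad \sum_{j\ge1}|w_j|=1. \tag{7}$$

**Algorithm 2 (fractional memory)**

1. Select $z_0\in\mathbb R^n$, $\gamma>0$, an integer $T\ge1$, and $R\in(0,\infty]$. Let $\Omega=\{x:\|x-z_0\|\le R\}$, and write $g_k$ for the answer at $z_k$.
2. For $k=1,\dots,T$, compute
$$z_k=P_\Omega\Big[z_0+\sum_{j=1}^{k-1}|w_j|(z_{k-j}-z_0)-\gamma g_{k-1}\Big]. \tag{8}$$
3. Return a point $\hat z$ among $z_1,\dots,z_T$ whose answer has the smallest norm.

## 3 Analysis of convergence

We keep the assumptions of [3].

**Assumption 3.1.** *$F$ is continuous and monotone on $\mathbb R^n$.*

**Assumption 3.2.** *The solution set $S$ of (1) is nonempty.*

We will use Minty's observation that

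$$F(z)=0\iff F(y)^T(y-z)\ge0\quad\forall y\in\mathbb R^n. \tag{9}$$

The forward implication follows from (2). For the converse, take $y=z-tF(z)$ and let $t\downarrow0$. By (9), $S$ is closed and convex.

**Lemma 3.3.** *Under Assumptions 3.1–3.2, $S\subseteq K_k$ for all $k\ge1$.*

**Proof.** By (4), $F(\psi_i)\ne0$. Put $f=F(\psi_i)/\|F(\psi_i)\|$. Lemma 2.1 gives $q_i=(q_i^Tf)f+r$ with $q_i^Tf>0$ and $\|r\|\le\eta$. For $\bar x\in S$, (9) gives $f^T(\bar x-\psi_i)\le0$. Hence $q_i^T(\bar x-\psi_i)\le\eta\|\bar x-\psi_i\|$, that is, $h_i(\bar x)\le0$. ∎

**Lemma 3.4.** *Let $F$ be continuous, $\eta<1/\sqrt2$ and $F(z)\ne0$. There are $r>0$ and an integer $I$ such that, whatever the answers, the line search at any $x$ with $\|x-z\|\le r$ accepts a trial of index $i\le I$.*

**Proof.** If trial $i$ is rejected, then $\tilde q_i^Tp_i\le\|p_i\|/\sqrt2$, so

$$\|p_{i+1}\|^2\le(\|p_i\|+1/\sqrt2)^2+1.$$

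By induction, if trials $0,\dots,i-1$ are all rejected, then

$$\|p_i\|\le i/\sqrt2+\sqrt{i+1}. \tag{10}$$

Since $\eta<1/\sqrt2$, we can choose $c$ with $1/\sqrt2<c<\sqrt{1-\eta^2}$. Let $f=F(z)/\|F(z)\|$. By continuity and Lemma 2.1, there is $r>0$ such that $q^Tf\ge c$ for every normalized answer $q$ at a point within $2r$ of $z$. Choose $i_0$ with $\beta\rho^{i_0}\le r$. If $\|x-z\|\le r$ and the first $i\ge i_0$ trials are rejected, then

$$\|p_i\|\ge f^Tp_i\ge c(i-i_0)-i_0-1.$$

This contradicts (10) once $i$ exceeds a bound that depends only on $c$ and $i_0$. ∎

**Theorem 3.5.** *Let Assumptions 3.1–3.2 hold and let $\eta<1/\sqrt2$. For all answers satisfying (3), Algorithm 1 either stops at a solution of (1) or generates a sequence that converges to the solution $P_S(x_0)$.*

**Proof.** The algorithm is well defined by Lemmas 3.3 and 3.4, and it can stop only at a solution. Suppose that it does not stop. By (5) and Lemma 3.3,

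$$\|x_k-x_0\|\le\operatorname{dist}(x_0,S)+\xi_k, \tag{11}$$

so $\{x_k\}$ is bounded. Let a subsequence converge to $z\in\mathcal B$, and suppose that $F(z)\ne0$. By Lemma 3.4, $\alpha_k\ge\beta\rho^I$ for all large $k$ in the subsequence. For two such indices $k<l$, (4) and (5) give

$$\big(1/\sqrt2-\eta\big)\beta\rho^I\le h_k(x_k)\le h_k(x_l)+2\|x_k-x_l\|\le\xi_l+2\|x_k-x_l\|.$$

The right side tends to zero as $k,l\to\infty$, which is a contradiction. Thus $z\in S$.

By (11), $z$ is a point of $S$ nearest to $x_0$. Since $S$ is closed and convex, $z=P_S(x_0)$. The bounded sequence $\{x_k\}$ therefore has a single cluster point, and it converges. ∎

**Remark 3.6.** Monotonicity entered only through (9), so Theorem 3.5 also holds for continuous pseudomonotone mappings.

If a Lipschitz constant $L$ of $F$ is known, one may replace Step 3 by the classical ball cut [17] $h_k(x)=\|g_k\|/(2L)-\|x-x_k\|$, where $g_k$ is the answer at $x_k$. This cut retains $S$, and $h_k(x_k)\ge(1-\eta)\|F(x_k)\|/(2L)$. The same proof then works for all $\eta<1$. So the barrier at $1/\sqrt2$ in Theorem 4.1 is a cost of assuming only continuity.

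We turn to Algorithm 2. For a sequence $y=(y_k)$ in $\mathbb R^n$, write

$$\|y\|_T^2=\sum_{k=1}^T\|y_k\|^2,\qquad (Wy)_k=\sum_{j=0}^{k-1}w_jy_{k-j}.$$

We use two standard facts [18]. First, if $\mathcal A$ is maximal monotone, then $I+\mathcal A$ is onto. Second, under Assumption 3.1, $F+N_\Omega$ is maximal monotone, where $N_\Omega$ is the normal cone of $\Omega$.

**Lemma 3.7.** *Let $\mathcal A$ be maximal monotone with $0\in\mathcal A(0)$, and let $v_k\in\mathcal A(y_k)$ for $1\le k\le T$. Then*

$$\cos(\pi\theta/2)\,\|v\|_T\le\|Wy+v\|_T .$$

**Proof.** Put $c=\cos(\pi\theta/2)$ and fix $r\in(0,1)$. Let $W_r$ be convolution with $(w_jr^j)_{j\ge0}$. Its Fourier symbol $(1-re^{i\omega})^\theta$ has modulus at least $(1-r)^\theta$ and argument in $[-\pi\theta/2,\pi\theta/2]$.

*Extension to $\mathbb Z$.* Set $y_k=v_k=0$ for $k\le0$. For $k>T$, choose successively $y_k$ and $v_k\in\mathcal A(y_k)$ with

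$$y_k+v_k=-\sum_{j\ge1}w_jr^jy_{k-j}.$$

Then $u=W_ry+v$ vanishes outside $\{1,\dots,T\}$. The term $(W_ry)_k$ involves no $y_l$ with $l>k$. Parseval's identity, applied to $y$ truncated at $N$, and the inequalities $y_k^Tv_k\ge0$ therefore give

$$c(1-r)^\theta\|y\|_N^2\le\sum_{k=1}^Ny_k^T(W_ry)_k\le\|y\|_N\|u\|_T\qquad\forall N.$$

Hence $y$ and $v=u-W_ry$ belong to $\ell^2(\mathbb Z;\mathbb R^n)$.

*The multiplier.* Let $M$ be the convolution operator with symbol

$$|1-re^{i\omega}|^\theta=(1+r^2)^{\theta/2}\Big(1-\frac{2r}{1+r^2}\cos\omega\Big)^{\theta/2}.$$

Each power $\cos^j\omega$ is the symbol of a symmetric probability distribution on $\mathbb Z$. By (7) with exponent $\theta/2$, we get $M=(1+r^2)^{\theta/2}(I-Q)$, where $Q$ is convolution with numbers $m_l=m_{-l}\ge0$ of total mass $\bar m\le1$. By this symmetry and the monotonicity of $\mathcal A$,

$$\langle v,(I-Q)y\rangle=(1-\bar m)\sum_kv_k^Ty_k+\frac12\sum_{k,l}m_l(v_k-v_{k-l})^T(y_k-y_{k-l})\ge0 .$$

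*Conclusion.* The symbol of $U=MW_r^{-1}$ has modulus $1$ and real part at least $c$. Thus, with norms taken in $\ell^2$,

$$0\le\langle v,My\rangle=\langle v,U(u-v)\rangle\le\|v\|\|u\|-c\|v\|^2 .$$

It follows that $c\|v\|_T\le\|u\|=\|W_ry+v\|_T$. This inequality involves only the given $T$ terms, so we may let $r\uparrow1$. ∎

**Theorem 3.8.** *Let Assumptions 3.1–3.2 and (6) hold. Let $\bar x\in S$, $D=\|z_0-\bar x\|$ and $R\ge2D/\sqrt\Delta$. Suppose that $\delta\ge0$ and $L>0$ satisfy*

$$\|F(x)-F(y)\|\le\delta+L\|x-y\|\qquad\forall x,y\in\Omega, \tag{12}$$

*and that $\gamma\le\Delta/(32L)$. Then, for all answers satisfying (3), Algorithm 2 yields*

$$\Big(\frac1T\sum_{k=1}^T\|F(z_k)\|^2\Big)^{1/2}\le\frac3\Delta\Big(\frac{D\,\Theta_T}{\gamma}+2\delta\Big),\qquad \Theta_T=\Big(\frac1T\sum_{k=1}^Tk^{-2\theta}\Big)^{1/2}. \tag{13}$$

*Moreover, $\|F(\hat z)\|$ is at most $(1+\eta)/(1-\eta)$ times this bound.*

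For finite $R$, condition (12) is not a Lipschitz assumption. By compactness, every continuous $F$ satisfies it for each $\delta>0$ with a suitable $L$.

**Proof.** By (8), there are $n_k\in N_\Omega(z_k)$ such that

$$W(z-z_0)=-\gamma(v+e),\qquad v_k=F(z_k)+n_k,\quad e_k=g_{k-1}-F(z_k). \tag{14}$$

The partial sums of the weights are the coefficients of $(1-t)^{\theta-1}$, so

$$0<b_k:=\sum_{j<k}w_j=\prod_{j=1}^{k-1}(1-\theta/j)\le k^{-\theta}.$$

With $y_k=z_k-\bar x$, (14) reads $(Wy)_k+\gamma v_k=b_k(z_0-\bar x)-\gamma e_k$. Since $\bar x\in\Omega$, Lemma 3.7 applies to $\mathcal A=\gamma(F+N_\Omega)(\bar x+\cdot)$ and gives

$$(\eta+\Delta)\|v\|_T\le\|e\|_T+\sqrt T\,D\,\Theta_T/\gamma . \tag{15}$$

Next we compare $v_k$ with $F(z_k)$. If $n_k\ne0$, then $n_k=\|n_k\|(z_k-z_0)/R$, and (9) gives $F(z_k)^T(z_k-z_0)\ge-D\|F(z_k)\|$. Therefore

$$\|v_k\|^2\ge\|F(z_k)\|^2-2\frac DR\|n_k\|\|F(z_k)\|+\|n_k\|^2\ge\Big(1-\frac\Delta4\Big)\|F(z_k)\|^2 .$$

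As $0<\Delta<1$, we obtain

$$\|F(z_k)\|\le(1+\Delta/4)\|v_k\|, \tag{16}$$

and this also holds when $n_k=0$.

It remains to bound $e$. The sequence $(z_k-z_{k-1})$ is the convolution of $W(z-z_0)$ with the coefficients of $(1-t)^{1-\theta}$. Their absolute values sum to $2$ by (7), so Young's inequality and (14) give

$$\|(z_k-z_{k-1})\|_T\le2\gamma(\|v\|_T+\|e\|_T).$$

By (3) and (12),

$$\|e_k\|\le\eta\|F(z_k)\|+2\big(\delta+L\|z_k-z_{k-1}\|\big).$$

Combining these bounds with (16) and $4\gamma L\le\Delta/8$, we get

$$(1-\Delta/8)\|e\|_T\le(\eta+3\Delta/8)\|v\|_T+2\delta\sqrt T .$$

Since $\eta+\Delta/2\le1$, we have $\eta+3\Delta/8\le(1-\Delta/8)(\eta+\Delta/2)$. Hence

$$\|e\|_T\le(\eta+\Delta/2)\|v\|_T+\tfrac{16}7\delta\sqrt T .$$

Substitution in (15) gives $\frac\Delta2\|v\|_T\le\sqrt T\,(D\Theta_T/\gamma+\frac{16}7\delta)$, and (13) follows from (16). The last assertion follows from (3) and the choice of $\hat z$. ∎

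For $\theta\ne1/2$ we have $\Theta_T=O(T^{-1/\kappa})$, where $\kappa=\max\{2,1/\theta\}$. By (6), one can take $\kappa=2$ if $\eta<1/\sqrt2$, and any $\kappa>\pi/(2\arccos\eta)$ otherwise.

**Corollary 3.9.** *Let Assumptions 3.1–3.2 hold, let $\eta<1$, and let $\theta\ne1/2$ satisfy (6). Let $\bar x$ and $D$ be as in Theorem 3.8.*

*(i) For $m=1,2,\dots$, run Algorithm 2 from $z_0$ with $\gamma=1/m$, with $R$ the largest power of two dividing $m$, and with $T$ so large that $\Theta_T\le m^{-2}$. Let $\hat z_m$ be the point with the smallest answer norm among the first $m$ outputs. Then $F(\hat z_m)\to0$. If $\bar x$ is the only zero of $F$ in $\mathbb R^n$, then $P_{\mathcal B}(\hat z_m)\to\bar x$.*

*(ii) Let $R\ge2D/\sqrt\Delta$, and suppose that $\|F(x)-F(y)\|\le L_\nu\|x-y\|^\nu$ on $\Omega$, with $0<\nu\le1$. For suitable $\gamma$ and $T$, Algorithm 2 attains $\|F(\hat z)\|\le\varepsilon$ with*

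$$O\Big(1+\big(D\,(L_\nu/\varepsilon)^{1/\nu}\big)^{\kappa}\Big)$$

*evaluations.*

*(iii) Suppose that $F$ is $\mu$-strongly monotone and $L$-Lipschitz on $\mathbb R^n$. Then a run with $O((L/\mu)^\kappa)$ evaluations halves the residual. When each run starts at the preceding output, the projections of the outputs onto $\mathcal B$ converge R-linearly to $\bar x$.*

*The implied constants depend only on $\eta$, $\theta$ and $\nu$.*

**Proof.** (i) Fix $\delta>0$ and a power of two $R\ge\max\{1,2D/\sqrt\Delta\}$. This radius is used infinitely often, and (12) holds on its ball for some $L$. For all large $m$ that use it, the bound (13) is at most $3(D/m+2\delta)/\Delta$. Since $\delta$ is arbitrary, the smallest answer norm tends to zero, and so $F(\hat z_m)\to0$.

Now let $\bar x$ be the only zero, and suppose that $\|\hat z_m-\bar x\|\ge r>0$ along a subsequence. Put $t_m=r/\|\hat z_m-\bar x\|$ and $y_m=\bar x+t_m(\hat z_m-\bar x)$. For every $y$, (2) and (9) give

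$$F(y)^T(y-y_m)\ge t_mF(\hat z_m)^T(y-\hat z_m)\ge-\|F(\hat z_m)\|(\|y-\bar x\|+r).$$

By (9), any cluster point of $\{y_m\}$ is a zero of $F$ at distance $r$ from $\bar x$, which is impossible. Thus $\hat z_m\to\bar x$, and $P_{\mathcal B}(\hat z_m)\to\bar x$.

(ii) For each $\delta>0$, (12) holds with $L=L_\nu^{1/\nu}\delta^{1-1/\nu}$. Take $\delta=\Delta(1-\eta)\varepsilon/24$ and $\gamma=\Delta/(32L)$. By Theorem 3.8, it suffices that $LD\Theta_T$ be at most a fixed small multiple of $\varepsilon$. This gives the stated count.

(iii) Take $R=\infty$, $\delta=0$ and $\gamma=\Delta/(32L)$. Since $D\le\|F(z_0)\|/\mu$, Theorem 3.8 gives $\|F(\hat z)\|\le C(L/\mu)T^{-1/\kappa}\|F(z_0)\|$ with $C=C(\eta,\theta)$. Finally, $\|P_{\mathcal B}(\hat z)-\bar x\|\le\|F(\hat z)\|/\mu$. ∎

## 4 Worst-case examples

This section examines the limits of the results by constructed examples; no numerical experiments are reported.

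A *deterministic method* knows $\mathcal B$ and $\eta$. It chooses its queries and iterates as arbitrary functions of the earlier answers, and it issues each iterate after finitely many queries. A method that stops is regarded as repeating its last iterate.

**Theorem 4.1.** *Let $n\ge2$, let $\mathcal B$ have nonempty interior, and let $\eta\ge1/\sqrt2$. For every deterministic method there are a mapping satisfying Assumptions 3.1–3.2 and answers satisfying (3) for which the iterates do not converge to a solution of (1).*

**Proof.** Suppose that some method always converges to a solution. We construct a run in which its iterates oscillate.

*Step 1: coordinates.* All our answers will be rational vectors, so only countably many points can ever be queried. Choose an interior point of $\mathcal B$ whose second coordinate differs from the second coordinates of all these points. Translate this point to the origin and rescale the variable, which preserves monotonicity. Write $x=(s,t,x')$ with $x'\in\mathbb R^{n-2}$, and let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. We may then assume that $\pm\mathbf e_1\in\mathcal B$ and that every query has $t\ne0$.

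*Step 2: building blocks.* For $\sigma=\pm1$ and $\tau\ge0$, put

$$\varphi_\tau(t)=\sqrt{t^2+\tau^2}-\tau,\qquad a=1+\sigma s,\qquad m_\tau=\max\{a+\varphi_\tau(t),0\},$$

$$A^\sigma(x)=\sigma a\,\mathbf e_1,\qquad C^\sigma_\tau(x)=A^\sigma(x)+m_\tau\big(-\sigma\mathbf e_1+\varphi_\tau'(t)\,\mathbf e_2\big).$$

The mapping $C_0^\sigma$ is used only for $t\ne0$, where it is the pointwise limit of $C^\sigma_\tau$ as $\tau\downarrow0$. All these mappings have norm at most $3(1+\|x\|)$, and $A^\sigma$ is monotone.

For $\tau>0$, the function $\Lambda=\frac12m_\tau^2-\frac12a^2$ is continuously differentiable, concave in $s$ and convex in $t$. Hence $C^\sigma_\tau=(-\partial_s\Lambda,\partial_t\Lambda,0)$ is continuous and monotone. It vanishes on the segment $[-\mathbf e_1,\mathbf e_1]$, and its components satisfy

$$\sigma\,(C^\sigma_\tau)_1=\min\{a,-\varphi_\tau(t)\}\le0,\qquad t\,(C^\sigma_\tau)_2\ge0. \tag{17}$$

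Let $\sigma_j=(-1)^j$ and $H_1(x)=(0,t,x')$. With $\epsilon_j\in(0,2^{-j}]$ and $\tau_j>0$ to be chosen, define

$$F_j=H_j+\epsilon_jA^{\sigma_j},\qquad G_j=H_j+\epsilon_jC_0^{\sigma_j},\qquad H_{j+1}=H_j+\epsilon_jC^{\sigma_j}_{\tau_j}.$$

Each $F_j$ is continuous and monotone. Any zero of $F_j$ has $t=0$ and $x'=0$, and on that line the first component of $F_j$ is strictly increasing. Thus $-\sigma_j\mathbf e_1$ is its only zero.

*Step 3: $F_j$ and $G_j$ admit common answers.* Let $t\ne0$, and let $a$ and $m_0$ refer to $\sigma_j$. We claim that

$$\|F_j(x)\|+\|G_j(x)\|>2\epsilon_jm_0=\sqrt2\,\|F_j(x)-G_j(x)\|. \tag{18}$$

The second components show that $F_j(x)\ne0$ and $\|G_j(x)\|\ge|t|+\epsilon_jm_0$. This settles the case $m_0=0$.

If $m_0>0$, then $a=m_0-|t|>-|t|$. By (17), $\sigma_j(C^{\sigma_i}_{\tau_i})_1$ is at least $-|t|$ when $\sigma_i=\sigma_j$, and it is nonnegative otherwise. Therefore

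$$\|F_j(x)\|\ge\sigma_j(F_j(x))_1\ge\epsilon_jm_0-|t|\sum_{i\le j}\epsilon_i>\epsilon_jm_0-|t|,$$

and (18) follows.

By (18), the open balls with centres $F_j(x)$, $G_j(x)$ and radii $\eta\|F_j(x)\|$, $\eta\|G_j(x)\|$ intersect. Their intersection is open, so it contains a rational vector $g$:

$$\|g-F_j(x)\|<\eta\|F_j(x)\|,\qquad\|g-G_j(x)\|<\eta\|G_j(x)\|. \tag{19}$$

*Step 4: the run.* We proceed in stages, each with finitely many queries. To each query–answer pair $(x,g)$ of a completed stage $i$ we attach a number $\varrho>0$ such that

$$\|g-v\|\le\eta\|v\|\quad\text{whenever}\quad\|v-H_{i+1}(x)\|\le\varrho. \tag{20}$$

At the start of stage $j$, choose $\epsilon_j\in(0,2^{-j}]$ so that $3\epsilon_j(1+\|x\|)\le2^{-j}\varrho$ for all earlier pairs. For a pair of stage $i<j$ we then have

$$\|F_j(x)-H_{i+1}(x)\|\le\sum_{l>i}2^{-l}\varrho\le\varrho. \tag{21}$$

So all earlier answers are valid for $F_j$.

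Answer the new queries according to (19). If this went on forever, it would be a valid run for $F_j$, and the iterates would converge to $-\sigma_j\mathbf e_1$. Hence, after finitely many queries, the method issues a new iterate within $1/2$ of $-\sigma_j\mathbf e_1$. End the stage there.

The second inequality of (19) is strict. We can therefore choose $\tau_j>0$ so small that it still holds, for the finitely many pairs of this stage, with $H_{j+1}$ in place of $G_j$. This provides their numbers $\varrho$ in (20).

*Step 5: the limit.* The mappings $H_j$ converge uniformly on bounded sets to a continuous monotone mapping $F$, which vanishes on $[-\mathbf e_1,\mathbf e_1]\subseteq\mathcal B$. The estimate (21) holds with $F$ in place of $F_j$, so every answer of the run satisfies (3) for $F$. Yet the iterates come within $1/2$ of each of $\mathbf e_1$ and $-\mathbf e_1$ infinitely often. This contradicts convergence. ∎

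The next example shows that a dimension-free bound such as that of Corollary 3.9(ii) cannot hold, in general, for feasible outputs.

**Proposition 4.2.** *Let $0<\eta<1$, $n\ge3$ and $\mathcal B=\{x:x_n\ge1\}$. Consider a deterministic method that makes at most $n-3$ queries and returns $\hat x\in\mathcal B$. There are a linear monotone 1-Lipschitz mapping, with a solution of (1) within $1/\eta$ of $\mathbf e_n$, and answers satisfying (3), for which $\|F(\hat x)\|\ge\sqrt{1-\eta^2}$.*

**Proof.** Answer each query $x$ by $(1-\eta^2)x_n\mathbf e_n$. Choose a unit vector $w$ orthogonal to $\mathbf e_n$, to $\hat x$ and to all queries. Put $u=\sqrt{1-\eta^2}\,\mathbf e_n-\eta w$ and $F(x)=uu^Tx$.

At the queries and at $\hat x$ we have $F(x)=\sqrt{1-\eta^2}\,x_nu$. So (3) holds with equality, and $\|F(\hat x)\|\ge\sqrt{1-\eta^2}$. The point $\mathbf e_n+\eta^{-1}\sqrt{1-\eta^2}\,w$ solves (1). ∎

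## 5 Concluding remarks and future research

For $n\ge2$ and a feasible set with nonempty interior, Theorems 3.5 and 4.1 show that a deterministic method can converge on all solvable continuous monotone systems if and only if $\eta<1/\sqrt2$. Small residuals, at possibly infeasible points, remain attainable for every $\eta<1$. So does convergence to the solution when $F$ has a single zero.

Both methods store their history, so neither keeps the low memory cost of MKAS. We do not claim that the exponent $\kappa$ is optimal. We also leave open whether randomization changes the threshold, and whether a feasible point with residual $\varepsilon$ can be found for Lipschitz mappings at a cost polynomial in $n$ and $1/\varepsilon$.

## References

1. Xiao Y, Zhu H. A conjugate gradient method to solve convex constrained monotone equations with applications in compressive sensing. J Math Anal Appl. 2013;405:310–9.
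2. Solodov MV, Svaiter BF. A globally convergent inexact Newton method for systems of monotone equations. In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods. Kluwer; 1998. p. 355–69.
3. Ahmed K, Semary HE, Al-Moisheer AS, Ibrahim SM, Halilu AS, Waziri MY, et al. A novel adaptive quasi-Newton-type update and its global convergence without Lipschitz condition for constrained system of nonlinear monotone equations. PLoS One. 2026;21(6):e0344697.
4. Hamiss K, Alshahrani M, Syed MN. Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity. arXiv:2605.15570. 2026.
5. Ibrahim AH, Kumam P, Abubakar AB, Abubakar J. A derivative-free projection method for nonlinear equations with non-Lipschitz operator: application to LASSO problem. Math Methods Appl Sci. 2023;46(8).
6. Yoon T, Choudhury S, Greenberg E, Loizou N. Polyak-type extragradient methods for monotone root-finding problems. arXiv:2609.26581. 2026.
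7. Polyak BT. Introduction to Optimization. New York: Optimization Software; 1987.
8. Solodov MV, Svaiter BF. A hybrid projection-proximal point algorithm. J Convex Anal. 1999;6:59–70.
9. Antonakopoulos K, Pethick T, Kavis A, Mertikopoulos P, Cevher V. Sifting through the noise: universal first-order methods for stochastic variational inequalities. Adv Neural Inf Process Syst. 2021;34.
10. Vasin A, et al. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv preprint. 2025.
11. Combettes PL. Strong convergence of block-iterative outer approximation methods for convex optimization. SIAM J Control Optim. 2000;38:538–65.
12. Novikoff ABJ. On convergence proofs on perceptrons. Proc Symp Math Theory of Automata. 1962;12:615–22.
13. Lubich C. Discretized fractional calculus. SIAM J Math Anal. 1986;17:704–19.
14. Zames G, Falb PL. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J Control. 1968;6:89–108.
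15. Willems JC, Brockett RW. Some new rearrangement inequalities having application in stability analysis. IEEE Trans Automat Control. 1968;13:539–49.
16. Lessard L, Recht B, Packard A. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J Optim. 2016;26:57–95.
17. Piyavskii SA. An algorithm for finding the absolute extremum of a function. USSR Comput Math Math Phys. 1972;12(4):57–67.
18. Bauschke HH, Combettes PL. Convex Analysis and Monotone Operator Theory in Hilbert Spaces. 2nd ed. Cham: Springer; 2017.
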